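# Universal recurrent networks with saturated sigmoids: the smoothness threshold for polynomial slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pascal Koiran proved that recurrent networks are universal, with exponential slowdown, if their output function is saturated and is $C^2$ with non-zero derivative on some interval. We show that a saturated function need only be continuous and non-constant on some interval, if one real constant depending on the function is allowed in the weights. The slowdown becomes polynomial if, in addition, the function has at one point a non-horizontal tangent with relative error at most $2^{-\log^\gamma(1/h)}$ at distance $h$, for some $\gamma>0$. The exponent $\gamma$ cannot be allowed to tend to 0. In particular, there is a $C^1$ sigmoid for which no network, whatever its real weights, can read a word and print it repeatedly with polynomial slowdown.

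## 1. Introduction

Recurrent networks built on the linear-bounded sigmoid simulate Turing machines in linear time [12]. Koiran [8] extended their universality to the class $\mathcal U$ of functions that are *saturated* (equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$) and are $C^2$ with non-zero derivative on some interval. His simulation has an exponential slowdown, and he asked whether it can be made polynomial. Kilian and Siegelmann [7] proved universality, also with an exponential slowdown, for the standard sigmoid and related smooth functions. More recent work on smooth output functions deals with primitive recursive time bounds [2] or with computations of prescribed length [3]. Here we study how the cost of a simulation depends on the regularity of a saturated output function.

Universality turns out to need no derivative. It holds, with slowdown $2^{O(S)}$ for a machine using space $S$, as soon as the function is continuous and non-constant on some interval. Derivatives matter for speed. We bound the slowdown in terms of the rate at which the function approaches a non-horizontal tangent at a single point. On $\mathcal U$ the bound is $O(S)$, which answers Koiran's question. We then prove a lower bound, and the two bounds together determine exactly which rates guarantee a polynomial slowdown. If $C^2$ is replaced by $C^1$ in the definition of $\mathcal U$, the networks remain universal, but the answer to Koiran's question becomes negative: a slowdown of $2^{\Omega(\sqrt S)}$ can be necessary. We know of no earlier lower bound of this kind.

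The first simulation stores an integer as the lag between two identical clocks. However irregular the output function is, it acts on both clocks in the same way, so the lag never changes. (Phase differences are also used as memory in [7, 10].) The second simulation keeps binary stacks at a very small scale, where the output function is nearly linear.

Most of the difficulty lies in the lower bound. We add to a sigmoid random bumps at all scales, which scramble the low-order digits of whatever a unit stores. The bumps are not noise, however. They are fixed once and for all, the weights may depend on them, and a network can measure them and try to compensate. We show that a network with a large and fast memory would give rise to many computations that come back to their starting point, and that a random sigmoid has few of these.

The results are stated in Section 2. The simulations are built in Sections 3–5, and the lower bound is proved in Section 6.

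## 2. Universal networks

A *$\phi$-network* has finitely many units, all initially in state 0, which evolve according to

$$x_i(t+1)=\phi\Big(\sum_j w_{ij}x_j(t)+\sum_j w'_{ij}E_j(t)-\theta_i\Big).$$

The $E_j$ are binary input lines. The word *weights* will include the thresholds $\theta_i$. Logarithms are in base 2.

**Definition 1.** A saturated function $\phi:\mathbb R\to\mathbb R$ is in $\mathcal V$ if it is continuous and non-constant on some open interval $I$.

One can always take $I\subseteq(0,1)$. The class $\mathcal V$ contains $\mathcal U$ and every continuous saturated function, for instance the Cantor staircase.

Partial functions $f:\mathbb N\to\{0,1\}$ are computed with the conventions of [8]. The input $n$ is presented on one line, with $E(t)=1$ exactly for $t<4n$. There must be at most one $t$ with $x_0(4t)=1$. The result is then $x_1(4t)$, and it is undefined if there is no such $t$. (In [8] one unit starts in state 1. We can add such a unit and leave it unconnected.)

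To measure slowdown we need binary inputs. Our Turing machines are deterministic and have a one-way binary input tape, several work tapes, and a write-only binary output tape. A network has the same access to input and output. For $a=0,1$, the line $E_a$ carries 1 when the input head scans the symbol $a$. Three designated units, always in state 0 or 1, give the orders "advance the head", "print 0" and "print 1", with at most one symbol printed at a time. The network *simulates* a machine *in time* $\tau(T,S)$ if the following holds on every input: both print the same sequence, and whatever the machine prints within $T$ steps and $S$ work cells is printed by the network by time $\tau(T,S)$.

**Theorem 1.** *For every $\phi\in\mathcal V$ there is a real number $\omega$ such that $\phi$-networks with weights in $\mathbb Q+\mathbb Q\omega$ compute every partial recursive function $f:\mathbb N\to\{0,1\}$, and simulate every Turing machine in time $T\,2^{O(S)}$. If $\phi$ is computable on $I$, then $\omega$ can be taken computable.*

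The same $\omega$ serves for all machines, and its only role is to make a clock tick at times $1,3,9,\dots$. Thus, as in [8], no table of function values is hidden in the weights. It follows from the theorem that a saturated function with finitely many discontinuities is universal if and only if it takes infinitely many values, since a finite range yields only finite automata.

**Definition 2.** A *gauge* is a non-decreasing function $p\geqslant0$ on the positive integers such that $4\log k\leqslant p(k)\leqslant k/2$ for all large $k$. Its inverse is $\kappa(s)=\min\{k: p(k)\geqslant s\}$. We say that $\phi$ *has gauge $p$ at $b$* if $\phi'(b)$ exists, is non-zero, and for all large $k$

$$|\phi(b+h)-\phi(b)-\phi'(b)h|\leqslant 2^{-p(k)}\,|\phi'(b)h|\quad\text{whenever } |h|\leqslant2^{-k}.\tag{1}$$

**Theorem 2.** *Let $\phi\in\mathcal V$ have gauge $p$ at some point $b$. Every Turing machine is simulated by a $\phi$-network in time $O(T\,\kappa(CS))$, where $C$ depends on the machine. The weights lie in $\mathbb Q(b,\phi(b),\phi'(b),\omega)$ for some real $\omega$ depending only on $\phi$ and $p$. If $p(k)=\alpha k$, the constant $\omega$ is not needed.*

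A function in $\mathcal U$ has gauge $k/2$ at some point by Taylor's formula. Its networks therefore simulate Turing machines in time $O(TS)$.

For the lower bound, let $\mathcal M_0$ be the machine that copies its input $w$ to a work tape and then prints $www\cdots$. If $|w|=n\geqslant1$, it uses at most $n+2$ cells and prints its $m$th symbol within $C_0(n+m)$ steps, for a constant $C_0\geqslant 1$.

**Theorem 3.** *For every gauge $p$ there is a saturated $C^1$ function $\phi$, increasing on $[0,1]$ and having gauge $p$ at every point of $(0,1)$, with the following property. If a $\phi$-network with arbitrary real weights simulates $\mathcal M_0$ in time $T^cD(S)$, where $c\geqslant1$ and $D\geqslant1$, then for some constant $C$ and all large $S$*

$$\big(S\,D(S)\big)^C\geqslant\kappa(\sqrt S).$$

For $p(k)=4\log k$ this reads $D(S)\geqslant2^{\Omega(\sqrt S)}$. Hence the factor $2^{O(S)}$ in Theorem 1 cannot be replaced by $2^{o(\sqrt S)}$, even for $C^1$ sigmoids.

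**Corollary 1.** *For a gauge $p$, the following are equivalent.*

1. *For every $\phi\in\mathcal V$ having gauge $p$ at some point, every Turing machine is simulated by a $\phi$-network in time polynomial in $T$.*
2. *There is a $\gamma>0$ such that $p(k)\geqslant k^\gamma$ for all large $k$.*

**Proof.** Since $p$ is non-decreasing, condition 2 says that $\kappa$ is polynomially bounded. It implies condition 1 by Theorem 2, as we may take $S=O(T)$. The converse is Theorem 3 with $D$ constant. □

In the next two sections the memory is operated by a finite automaton, the *controller*. A binary signal emitted at time $t$ is known to the controller at time $t+1$, and an instruction given at time $t$ takes effect at time $t+1$. The wiring is described in Section 5.

## 3. The counters

### 3.1. Clocks

A *clock* for a set $P$ of positive integers is a network without inputs, with bounded states, in which one unit is in state 1 at the times in $P$ (the *pulses*) and in state 0 at all other times. We build clocks by the classical method of covering intervals [9].

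**Lemma 1.** *For every $\phi\in\mathcal V$ and every $P$ there is a clock for $P$ with weights in $\mathbb Q+\mathbb Q\omega$, for some real $\omega$. If $P$ is recursive and $\phi$ is computable on $I$, then $\omega$ can be taken computable.*

**Proof.** We may assume that $I\subseteq(0,1)$ has rational endpoints. Choose rationals $\alpha<\beta$ in $I$ with $\phi(\alpha)\neq\phi(\beta)$. Strictly between these two values, choose disjoint closed intervals $J_0<J_1$ of positive length with rational endpoints. Let $l_i$ be the affine bijection from $J_i$ to $[0,1]$ which is increasing for $i=0$ and decreasing for $i=1$, and set

$$g(z)=\phi(l_0(z))+\phi(l_1(z))-1.$$

By saturation, $g=\phi\circ l_i$ on $J_i$. So $g$ is continuous on $U_i=l_i^{-1}(I)$, and the image of $U_i'=l_i^{-1}([\alpha,\beta])$ under $g$ contains $J_0\cup J_1$.

Let $c_t=1$ if $t+1\in P$, and $c_t=0$ otherwise. We construct nested closed intervals $L_t$ with rational endpoints such that $g^t(L_t)\subseteq U_{c_t}$, and $U'_{c_t}$ lies strictly between the images of the endpoints of $L_t$. The choice of $L_0$ is clear. Given $L_t$, the map $g^{t+1}$ is continuous on $L_t$ and its image contains $U_{c_{t+1}}$. Take a closed interval in $U_{c_{t+1}}$ whose interior contains $U'_{c_{t+1}}$. Some subinterval of $L_t$ is mapped onto it, endpoints to endpoints. Shrinking this subinterval slightly gives $L_{t+1}$.

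Let $\omega\in\bigcap_tL_t$. Under the computability assumptions the conditions on $L_t$ are semi-decidable, so the $L_t$ can be found by search. Their intersection is then either a single computable point or an interval containing a rational.

The clock has four units $u,y_0,y_1,o$. Writing $z=y_0+y_1-u+\omega(1-u)$, we set

$$u(t+1)=\phi(1),\qquad y_i(t+1)=\phi(l_i(z(t))),\qquad o(t+1)=\phi\Big(\frac{z(t)-\max J_0}{\min J_1-\max J_0}\Big).$$

Then $z(t)=g^t(\omega)\in J_{c_t}$, and $o(t+1)=c_t$. □

The controller can *start* a clock at time $s$ by forcing all its units to be 0 at that time. The pulses then occur at the times $s+P$.

### 3.2. Counting with two clocks

A counter consists of two copies $A,B$ of a clock for $\{1,3,9,\dots\}$. It holds the value $v\geqslant0$ if $A$ was last started at some time $s$ and $B$ at time $s+v$.

**Lemma 2.** *Within $9v+7$ steps after the start of $B$, the controller can find out whether $v=0$ and restart both clocks so that the counter holds $v+\varepsilon$, for any chosen $\varepsilon\in\{-1,0,1\}$ with $v+\varepsilon\geqslant0$.*

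**Proof.** Let $j\geqslant 0$ be least with $3^j\geqslant v$. From time $s+v$ on, the first two pulses of $A$ occur at $s+3^j$ and at $a=s+3^{j+1}$. Since $s+v+3^j<a$, the first pulse of $B$ from time $a$ on occurs at $a+v$. A finite automaton can therefore recognize the two pulses at times $a$ and $a+v$. They coincide exactly when $v=0$.

The controller restarts $A$ at time $a+3$ and $B$ at time $a+v+3+\varepsilon$. Each restart comes at least two steps after the corresponding pulse, as our timing conventions require. The new lag is $v+\varepsilon$, and the time elapsed is $3^{j+1}+3+\varepsilon\leqslant9v+7$. □

Each counter repeats this round forever, with $\varepsilon=0$ when no operation is pending. An operation thus costs $O(v+1)$ steps.

## 4. The stacks

Let $\phi\in\mathcal V$ have gauge $p$ at $b$, and put $\psi(h)=(\phi(b+h)-\phi(b))/\phi'(b)$. We work with real *registers*, initially 0. At each step, each register receives the value $\psi(h)$, where $h$ is a rational affine function of the registers, selected by the controller from a finite list. We write this instruction $z\leftarrow h$. A register that is not mentioned undergoes $z\leftarrow z$, which also causes an error. The instruction $z\leftarrow0$ is exact.

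### 4.1. Pushing and popping

As in [12], a binary stack is coded by a point of a Cantor set. The empty stack has code 0, and pushing $a\in\{0,1\}$ turns the code $q$ into $a+1+q/8$. The code lies in $[1,9/7]$ if the top symbol is 0, and in $[2,16/7]$ if it is 1.

Fix $k_0$ such that (1) holds for $k\geqslant k_0$ and $\sum_{k\geqslant k_0}2^{-p(k)}\leqslant10^{-3}$. Put $u_k=2^{-k-2}$. A *bank* consists of a register $e$, which serves as a unit of length, one register $z$ for each of its stacks, and spare registers $e',z'$. It is *opened to depth* $k_1=k_0+P$, where $P\geqslant3$ is an integer, by executing $e\leftarrow u_{k_0}$ once and then $e\leftarrow e/2$ for $P$ steps. The symbol $a$ is pushed and popped by

$$z\leftarrow(a+1)e+z/8,\qquad z\leftarrow8\big(z-(a+1)e\big).$$

To read a stack we execute $e'\leftarrow e$ and $z'\leftarrow z$, and then double both copies at each step.

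**Lemma 3.** *Suppose that a bank of depth $k_1$ is kept for at most $\Theta$ steps after being opened, that its stacks have height at most $H$, and that*

$$8^H\,\Theta\,2^{-p(k_1)}\leqslant10^{-3}.\tag{2}$$

*When a stack with code $q$ is read, after $j\leqslant P$ doublings we have*

$$|e'/u_{k_1-j}-1|\leqslant0.01,\qquad|z'/u_{k_1-j}-q|\leqslant0.03.$$

**Proof.** Write $z=e(q+\zeta)$. We show by induction on time that $|\zeta|\leqslant0.005$, that $e$ is within 1% of its intended value, and that the stated bounds hold. These bounds ensure that an argument of $\psi$ at scale $u_k$ has absolute value at most $4u_k=2^{-k}$. By (1), $\psi$ multiplies it by a factor $1+\eta$ with $|\eta|\leqslant2^{-p(k)}$.

For a given register, the numbers $|\eta|$ add up to at most $10^{-3}$ during the opening, by the choice of $k_0$. The same is true during one reading, and by (2) during the time the bank is kept. Any product of factors from these three periods is thus within 1% of 1. This gives the bounds on $e$ and $e'$.

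Let $h$ be the current height of the stack. An exact push or pop leaves $8^h\zeta$ unchanged. The application of $\psi$ to $z$ and $e$ changes their ratio, which is at most 2.3 in absolute value, by at most $5\cdot2^{-p(k_1)}$. Hence $8^h|\zeta|\leqslant5\cdot8^H\Theta2^{-p(k_1)}\leqslant0.005$. Finally, $z'/u_{k_1-j}$ is $q+\zeta$ times a factor within 1% of 1. □

The controller cannot count the $P$ doublings, so it watches a unit computing $\phi(16e'/u_{k_0}-5/2)$. By Lemma 3 this expression is 0 up to the $(P-3)$th doubling and 1 from the $(P-2)$th on. If the copying instruction is given at time $t$, the controller is therefore alerted at time $t+P+1$, when exactly $P$ doublings have taken effect. At that moment it clears $e',z'$ and enables two units computing

$$\phi(2z'/u_{k_0}-1/2)\quad\text{and}\quad\phi(2z'/u_{k_0}-14/5).$$

Their values are $(0,0)$ for an empty stack, $(1,0)$ for top symbol 0, and $(1,1)$ for top symbol 1. A reading thus takes $P+O(1)$ steps. It also allows the controller to measure exactly $P$ steps.

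### 4.2. Refreshing

A bank cannot be kept forever. Following an idea of [8], we use two banks and move the memory back and forth. A bank has *rank* $j$ if its depth is $k_0+P_j$, where

$$P_j=\kappa(16\cdot2^j)+2^j.$$

The sequence $P_j$ is increasing, and Lemma 1 provides a clock for it.

Given a bank of rank $j$, the controller can open the other bank with rank $j$ or $j+1$. At some time $t$ it loads the new register $e$, starts the clock, and begins a reading in the old bank. From time $t+1$ on it halves $e$. For rank $j$ it stops when alerted by the reading, which is also the moment when it learns of the $j$th pulse. For rank $j+1$ it continues until it learns of the next pulse.

If $p(k)=\alpha k$ we take $P_j=\lceil16/\alpha\rceil2^j$ instead. No clock is then needed, since rank $j+1$ is reached by dividing $e$ by 4 instead of 2 during the reading.

A machine with several binary stacks is simulated in *epochs*. At the beginning of an epoch its stacks are in a bank of some rank $j$ and have height at most $s=2^j$. The bank has a few auxiliary stacks, one of which holds $s$ in unary. The controller proceeds as follows.

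1. It simulates $s$ steps of the machine.
2. It opens the other bank, with rank $j+1$ if some stack is now higher than $s$, and with rank $j$ otherwise.
3. It moves the stacks to the new bank, each through an auxiliary stack so as to keep the order of the symbols. It doubles $s$ if the rank has increased, and clears the old bank.

This takes $O(s)$ stack operations, and heights in a bank of rank $j$ never exceed $2s$. Such a bank is kept for $\Theta=O(sP_{j+1})$ steps. Since $p(k)\geqslant4\log k$ for large $k$, we have $P_{j+1}=O(2^{8s})$. The left side of (2) is therefore

$$O\big(8^{2s}\cdot s\,2^{8s}\cdot2^{-16s}\big)=O(s4^{-s}).$$

So (2) holds from some rank $j_0$ on. The first bank is set up with rank $j_0$ by a fixed sequence of instructions.

If the heights stay below $H$ during the first $T$ steps of the machine, the ranks used satisfy $2^j\leqslant\max(2H,2^{j_0})$. As $\kappa(x)\geqslant x$ for large $x$, these steps are simulated in time $O(T\kappa(32H))$.

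## 5. Control and network structure

### 5.1. Control

Let the controller have initial state $q_0$ and transition function $\delta$, and let it read binary signals $\sigma_1,\dots,\sigma_d$. It is represented by one unit $x_{q,a}$ for each state $q$ and each $a\in\{0,1\}^d$. Define the affine forms

$$[q]=\sum_{\delta(q',a)=q}x_{q',a}\quad(q\neq q_0),\qquad[q_0]=1-\sum_{q\neq q_0}[q],$$

and set

$$x_{q,a}(t+1)=\phi\Big([q](t)+\sum_{a_i=1}\sigma_i(t)+\sum_{a_i=0}(1-\sigma_i(t))-d\Big).$$

The argument is an integer, and it is positive only if the state is $q$ and the signals equal $a$. By induction, $[q](t)$ is 1 if the state at time $t$ is $q$, and 0 otherwise. Every Boolean function $r$ of the state is thus an affine form in the units.

### 5.2. Network structure

If $u\leqslant W$ and $r\in\{0,1\}$, then

$$\phi(u-W(1-r))=r\,\phi(u).\tag{3}$$

All our states are bounded, so with a large integer $W$ the controller can enable or disable any unit. In particular it can start a clock.

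Suppose that state $q$ prescribes $z\leftarrow h_q$ for a register $z$. We use one unit for each state,

$$y_q(t+1)=\phi\big(b+h_q(t)-W(1-[q](t))\big),$$

and represent $z$ by the affine form $\big(\sum_qy_q-\phi(b)u\big)/\phi'(b)$, where $u$ is a unit with $u(t+1)=\phi(1)$. By (3), this form starts at 0 and evolves as required in Section 4.

**Proof of Theorem 1.** A Turing machine using $S$ cells is simulated by a counter machine with values at most $2^{O(S)}$ and with $2^{O(S)}$ operations per step: each half-tape is read as an integer in a fixed base [5]. Lemma 2 then gives the time bound. All the clocks use the same $\omega$.

For a unary input, the controller starts clock $A$ of one counter at time 1, and holds clock $B$ at zero until it learns that $E$ has dropped to 0. Then $B$ starts at time $4n+1$, and the counter holds $4n$. A counter program computes $f(n)$ from this value. The controller keeps track of the time modulo 4, and delivers the result, if any, at a multiple of 4. □

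**Proof of Theorem 2.** Replace each work tape by two binary stacks. Their heights are $O(S)$, and each step of the Turing machine becomes $O(1)$ stack operations. Now apply Section 4.2. □

## 6. The lower bound

The argument is inspired by lower bounds for inverting a random permutation with advice [4]. The real weights play the part of the advice, and we eliminate them by treating many instances at once, as in [6]. The new difficulty is that a sigmoid, unlike a random permutation, *can* be inverted quickly, by successive approximations. Section 6.2 shows that in any sequence most values are approached in only a few stages, and this will be enough.

### 6.1. A random sigmoid

Let $B(x)=(1-x^2)^2$ on $[-1,1]$ and $B(x)=0$ elsewhere. This function is $C^1$, with $|B'|<2$ and $B'$ Lipschitz, and $B\geqslant1/2$ on $[-1/2,1/2]$. Put

$$a_k=k^{-2}2^{-p(3k)},\qquad g_k(x)=\min\big(1,\,2^k\operatorname{dist}(x,\mathbb R\setminus(0,1))\big).$$

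Let the $\xi_{k,j}$ be independent and uniform in $[-1,1]$, and define

$$\phi(x)=\mu\sum_{k\geqslant2}a_k\Big(4\int_0^xg_k+2^{-k}\sum_{j=2}^{2^k-2}\xi_{k,j}B(2^kx-j)\Big).$$

The constant $\mu>0$ is chosen so that $\phi(1)=1$. It does not depend on the $\xi_{k,j}$.

At any point at most two bumps of level $k$ are non-zero, and $g_k=1$ on their supports. So the derivative of the $k$th bracket lies in $(0,8]$ on $(0,1)$, vanishes elsewhere, and has Lipschitz constant $O(2^k)$. It follows that $\phi$ is always saturated and $C^1$, with $\phi'>0$ on $(0,1)$, and that $L=8\mu\sum a_k$ is a Lipschitz constant for $\phi$. For $|h|\leqslant2^{-k}$,

$$|\phi'(x+h)-\phi'(x)|=O\Big(\sum_{i<k/3}a_i2^{i-k}+\sum_{i\geqslant k/3}a_i\Big)=O\big(2^{-2k/3}+2^{-p(k)}/k\big)=o\big(2^{-p(k)}\big).$$

Hence $\phi$ has gauge $p$ at every point of $(0,1)$.

Fix integers $N,K\geqslant1$. The *answer* to a *query* $x\in\mathbb R$ is the integer $\lfloor2^K\phi(x)\rfloor$, which lies in $V=\{0,\dots,2^K\}$. We consider sequences of queries in which each query is determined by the previous answers. The next lemma is a form of local nondeterminism [1]: an answer is unlikely to be much closer to a given target than to all earlier answers.

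**Lemma 4.** *Condition on the answers obtained so far, and let $A$ consist of these answers together with $0$ and $2^K$. Let $v$ be the next answer. For every set $Y$ of at most $N$ integers and every $\lambda>0$,*

$$\Pr\big[\,1+\operatorname{dist}(v,Y)\leqslant\lambda\,(1+2\operatorname{dist}(v,A))\,\big]\leqslant C_1\lambda/a_{K+2},$$

*where $C_1\geqslant1$ depends only on $N$ and $p$.*

**Proof.** Let $x$ be the next query, and $\delta$ its distance to the union of $\mathbb R\setminus(0,1)$ and the earlier queries. Then $\operatorname{dist}(v,A)\leqslant2^KL\delta+1$. If $\delta<2^{-K}$, the event is empty unless $\lambda\geqslant1/(2L+3)$, so the bound holds for $C_1\geqslant2L+3$.

Suppose that $\delta\geqslant2^{-K}$. The event implies that $\phi(x)$ is within $\lambda(2L+3)\delta$ of a point of $2^{-K}Y$. Let $k$ be least with $2^{-k}\leqslant\delta/3$, so that $3\leqslant k\leqslant K+2$ and $2^{-k}>\delta/6$. Let $j$ be an integer nearest to $2^kx$. The bump of index $(k,j)$ occurs in the sum defining $\phi$, and its support lies within $\delta/2$ of $x$. It therefore vanishes at all earlier queries, and the event on which we condition does not involve $\xi_{k,j}$.

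Given all the other coefficients, $\phi(x)$ is thus uniform on an interval of length at least $\mu a_{K+2}\delta/6$. The probability is at most $12N(2L+3)\lambda/(\mu a_{K+2})$. □

### 6.2. Records

For an integer $d$, let $\ell(d)$ be the number of binary digits of $|d|$, with $\ell(0)=0$. Note that

$$1+|d|\leqslant2^{\ell(d)}\leqslant1+2|d|.\tag{4}$$

In a sequence of integers $v_1,\dots,v_M$, a pair $r<s$ is a *record starting at* $r$ if $\ell(v_r-v_s)<\ell(v_r-v_j)$ for all $j$ with $r<j<s$. Its *level* is $\ell(v_r-v_s)$. The following bound does not depend on the size of the integers. It is an analogue, on the line, of the bound on changes of preferred paths in dynamic trees [13].

**Lemma 5.** *A sequence of $M$ integers has at most $9M\lceil\log M\rceil$ records.*

**Proof.** Cut the sequence into two halves. By induction it suffices to show that at most $9M$ records $(r,s)$ have $r$ in the first half and $s$ in the second. Let $n_i$ be the number of these records of level $i$. Records starting at the same index have different levels, so $n_0\leqslant M$.

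Let $i\geqslant1$, and associate with each of the $n_i$ records the segment between $v_r$ and $v_s$. Its length is at least $2^{i-1}$ and less than $2^i$. If $(r,s)$ and $(r',s')$ are two of these records and $r<r'$, then $r<r'<s$, whence $|v_r-v_{r'}|\geqslant2^i$. So no point belongs to more than two segments.

The distinct values of the sequence delimit fewer than $M$ bounded gaps on the line, and each segment is a union of gaps shorter than $2^i$. Summing over the gaps, with $g$ denoting their lengths, we get $2^{i-1}n_i\leqslant2\sum_{g<2^i}g$. Therefore

$$\sum_{i\geqslant1}n_i\leqslant4\sum_gg\sum_{i:\,2^i>g}2^{-i}\leqslant8M.\qquad\square$$

### 6.3. Returning to the starting point

A *procedure* takes a vector $y\in V^N$ and makes at most $M$ queries, each determined by $y$ and the previous answers. Fix an integer $\rho\geqslant1$. We say that $y$ *returns* if

- every $y_i$ occurs among the answers, and
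- in the sequence formed by $y_1,\dots,y_N$ followed by the answers, at most $\rho$ records start at one of the first $N$ indices.

**Lemma 6.** *Fix a procedure and an integer $m\geqslant1$, and put*

$$G=2^NC_1MN(K+1)/a_{K+2},\qquad Z=3G^\rho\big((mM+N+2)(K+2)\big)^N.$$

*With probability at least $1-2^{-m}$, at most $2Z$ vectors return.*

**Proof.** We first run the procedure on a fixed $y$, after at most $mM$ other queries have been made. All probabilities are conditioned on the answers to these. Let $A$ be as in Lemma 4, let $A_0$ be its value at the start of the run, and let $Y=\{y_1,\dots,y_N\}$. Consider the potential

$$\Phi_y(A)=\sum_{i=1}^N\ell(d_i),\qquad d_i=\operatorname{dist}\big(y_i,\,A\cup\{y_{i+1},\dots,y_N\}\big).$$

It is at most $N(K+1)$ and never increases. Each answer that decreases it creates a record starting at some $y_i$. So if $y$ returns, the potential falls from $\Phi_y(A_0)$ to 0 in at most $\rho$ drops.

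Suppose that an answer $v$, when added to $A$, causes a drop $\Delta>N$. Let $i_1<\dots<i_h$ be the indices whose terms drop by at least 2; there is at least one. For such an index $i$ we have $|y_i-v|<d_i/2$. Every $z\in A\cup\{y_{i+1},\dots,y_N\}$ then satisfies $|z-v|>d_i/2$, and so $\ell(d_i)\leqslant\ell(z-v)+1$. In particular,

$$\ell(d_{i_j})\leqslant\ell(y_{i_{j+1}}-v)+1\quad(j<h),\qquad\ell(d_{i_h})\leqslant\ell(\operatorname{dist}(v,A))+1.$$

With these bounds the sum of the drops $\ell(d_{i_j})-\ell(y_{i_j}-v)$ telescopes. The other terms drop by at most 1 each. Hence

$$\Delta\leqslant N+\ell(\operatorname{dist}(v,A))-\ell(\operatorname{dist}(v,Y)).$$

By (4), the event of Lemma 4 occurs with $\lambda=2^{N-\Delta}$. Thus at each query, given the past,

$$\Pr[\Delta=d]\leqslant2^{N-d}C_1/a_{K+2}.\tag{5}$$

This also holds for $d\leqslant N$, since the right side is then at least 1.

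Give each query the weight 1 if $\Delta=0$, and the weight $2^\Delta/G$ otherwise. By (5), its expected weight given the past is at most $1+1/M$. The product of the weights therefore has expectation less than 3. If $y$ returns, this product is at least $2^{\Phi_y(A_0)}G^{-\rho}$. By Markov's inequality,

$$\Pr[y\text{ returns}]\leqslant3G^\rho\,2^{-\Phi_y(A_0)}.$$

For each $z\in V$, at most $2^i$ integers $x$ satisfy $\ell(x-z)=i$, so $\sum_{x\in V}2^{-\ell(x-z)}\leqslant K+2$. Summing over $y_1$, then over $y_2$, and so on, we obtain

$$\sum_{y\in V^N}\Pr[y\text{ returns}]\leqslant3G^\rho\big((|A_0|+N)(K+2)\big)^N\leqslant Z.\tag{6}$$

Now let $X$ be the number of returning vectors. Its unconditional $m$th moment is the sum, over all $m$-tuples of vectors, of the probability that they all return. Run the procedure on the members of a tuple one after the other. Inequality (6) holds whatever the answers in the earlier runs, so we may sum over the last member, then over the one before it, and so on. This gives $\mathbb E[X^m]\leqslant Z^m$, and hence $\Pr[X>2Z]\leqslant2^{-m}$. □

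### 6.4. Proof of Theorem 3

*Rounding.* By adding idle units we may assume that a network has $N$ units and weights in $[-N,N]$, and that its designated units are the first three. Its *rounded version* is obtained by truncating the weights to multiples of $2^{-K}$ and replacing $\phi(x)$ by $2^{-K}\lfloor2^K\phi(x)\rfloor$. A designated unit is considered to be on if its state exceeds $1/2$, and conflicting orders are resolved by any fixed rule. The states of a rounded network are identified with vectors in $V^N$, and each step makes $N$ queries, in the order of the units.

As long as the two input heads agree, the largest difference $\epsilon_t$ between the true and the rounded states satisfies

$$\epsilon_{t+1}\leqslant LN^2\epsilon_t+(L(N+3)+1)2^{-K}.$$

So there is an integer $C_2$, depending only on $N$ and $p$, such that for $K=C_2R$ the two networks give the same orders up to time $R$, on every input. (This is the linear precision argument of [11].) From now on $K=C_2R$.

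*Decoders.* A *decoder of horizon* $R$ is specified by a rounded network, integers $n,t,\tau\in[1,R]$ with $t<\tau$, a shift in $\{0,\dots,n-1\}$, and a binary word of length at most 1. It is the following procedure.

1. Run the rounded network for $\tau-t$ steps from state $y$, with the given word as its remaining input.
2. Take the first $n$ symbols printed after the starting time, padded with zeros if necessary. Rotate them by the given shift to get a word $w$.
3. Run the rounded network for $\tau$ steps from state 0 on input $w$.

A decoder makes at most $M=2NR$ queries. There are at most $3R^4$ decoders for each rounded network, and $2^{O(R)}$ in all when $N$ is fixed. We apply Lemma 6 with

$$m=R^2,\qquad\rho=72N\lceil\log(2NR)\rceil.$$

The series $\sum_R2^{O(R)-R^2}$ converges. By the Borel–Cantelli lemma, almost every $\phi$ has the following property: for each $N$ and all large $R$, no decoder of horizon $R$ has more than $2Z$ returning vectors. We fix such a $\phi$. Since $p(3K+6)\geqslant\log R$ for large $R$, for fixed $N$ we have

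$$\log Z=O\big(p(3K+6)\log R\big).\tag{7}$$

*Each input gives a returning vector.* Suppose that a $\phi$-network simulates $\mathcal M_0$ in time $T^cD(S)$. Let $n$ be large, and put

$$S=n+2,\qquad T_0=\lceil(2C_0n)^cD(S)\rceil,\qquad J=\lceil2c\log T_0\rceil,\qquad R=2^{J+2}T_0.$$

On an input $w$ of length $n$, the network prints its $i$th symbol by time $T_0i^c$, and its $n$th symbol by time $T_0$. By time $T_0$ the head has reached the last symbol of $w$, since otherwise changing that symbol would not affect the $n$th output. From then on the remaining input has length at most 1.

At least $T_0^2$ symbols are printed by time $R$. Since $T_0\geqslant n$, this exceeds $2T_0+(J+1)n$ for large $n$. Hence there is a $\tau=2^{j+2}T_0$, with $0\leqslant j\leqslant J$, such that at least $n$ symbols are printed in the time interval $(\tau/2,\tau]$.

List the $N\tau$ answers obtained by the rounded network in its first $\tau$ steps on $w$, and write this list twice in a row. By Lemma 5 the resulting sequence has at most $18N\tau\lceil\log(2NR)\rceil$ records. Among the $\tau/4$ times $t\in(\tau/4,\tau/2]$, there is therefore one such that at most $\rho$ records start at the $N$ entries forming the state $y$ at time $t$, in the first copy of the list.

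Consider the decoder given by our rounded network, these values of $n,t,\tau$, and the input remaining at time $t$. Started on $y$, it reproduces the rounded computation from time $t$ to time $\tau$. The first $n$ symbols that it collects are a rotation of $w$, and we choose the shift that restores $w$. It then reproduces the rounded computation from time 0 to time $\tau$. Its answers are thus exactly the part of the doubled list that follows the chosen occurrence of $y$. This part contains $y$ again, so $y$ returns.

*Counting.* The decoder and the vector $y$ determine $w$. Hence $2^n\leqslant3R^4\cdot2Z$, and (7) gives

$$S\leqslant C_3\,p(3K+6)\log R$$

for some integer constant $C_3$. Let $U=(3K+6)^{C_3}$. For large $S$ we obtain $S\leqslant p(U)\log U\leqslant p(U)^2$, so that $U\geqslant\kappa(\sqrt S)$. Since $U$ is bounded by a fixed power of $S\,D(S)$, the theorem follows. □

## 7. Final remarks

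Theorems 2 and 3 locate the threshold for polynomial slowdown exactly, but in general they leave a gap between $\kappa(CS)$ and a power of $\kappa(\sqrt S)$. For the worst $C^1$ saturated sigmoids, is the optimal slowdown closer to $2^{\sqrt S}$ or to $2^S$?

The machine $\mathcal M_0$ prints a long output, and our proof makes use of this. We do not know whether there are a $C^1$ saturated sigmoid and a language in P that no network over this sigmoid decides in polynomial time.

## References

[1] S.M. Berman, Local nondeterminism and local times of Gaussian processes, *Indiana Univ. Math. J.* **23** (1973) 69–94.

[2] O. Bournez, Primitive recursion without composition: dynamical characterizations, from neural networks to polynomial ODEs, arXiv:2604.24356, 2026.

[3] O. Bournez, J. Cohen and A. Wurm, Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification, arXiv:2611.02840, 2026.

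[4] R. Gennaro and L. Trevisan, Lower bounds on the efficiency of generic cryptographic constructions, in: *Proc. 41st IEEE Symp. on Foundations of Computer Science*, 2000.

[5] J.E. Hopcroft and J.D. Ullman, *Introduction to Automata Theory, Languages and Computation* (Addison-Wesley, Reading, MA, 1979).

[6] R. Impagliazzo, Relativized separations of worst-case and average-case complexities for NP, in: *Proc. 26th IEEE Conf. on Computational Complexity*, 2011.

[7] J. Kilian and H.T. Siegelmann, The dynamic universality of sigmoidal neural networks, *Inform. and Comput.* **128** (1996) 48–56.

[8] P. Koiran, A family of universal recurrent networks, *Theoret. Comput. Sci.* **168** (1996) 473–480.

[9] T.-Y. Li and J.A. Yorke, Period three implies chaos, *Amer. Math. Monthly* **82** (1975) 985–992.

[10] W. Maass, Lower bounds for the computational power of networks of spiking neurons, *Neural Comput.* **8** (1996) 1–40.

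[11] H.T. Siegelmann and E.D. Sontag, Analog computation via neural networks, *Theoret. Comput. Sci.* **131** (1994) 331–360.

[12] H.T. Siegelmann and E.D. Sontag, On the computational power of neural nets, *J. Comput. System Sci.* **50** (1995) 132–150.

[13] D.D. Sleator and R.E. Tarjan, A data structure for dynamic trees, *J. Comput. System Sci.* **26** (1983) 362–391.
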